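# Covariate-Dependent Skewness, but Not Kurtosis, Slows the Detection of Heteroskedasticity in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much power a test of constant conditional variance must give up when the higher-order moments of the error may depend on the covariates. For $q$ random covariates with a known design density, a $\tau$-Hölder mean and a $\beta$-Hölder variance, we determine the minimax $L^2$ separation rate of this unrestricted model for all $\tau$, $\beta$ and $q$. When $\beta\le2\tau$, its exponent is $\min\{2\beta/(4\beta+q),\,8\tau/(8\tau+3q)\}$, whereas the location-scale model with an unknown symmetric error law has exponent $\min\{2\beta/(4\beta+q),\,11\tau/(12\tau+4q)\}$. The latter is attained as soon as the third conditional moment is constant, however the kurtosis varies. Conversely, whenever the two exponents differ, the slower rate persists even if the conditional kurtosis is known to equal three.

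## 1 Introduction

Homoskedasticity is a statement about one conditional moment, yet many tests of it are justified in a model that fixes the whole shape of the error distribution. Dette et al. (2007) and Chown and Müller (2018), for example, work in the location-scale model
$$Y=m(X)+\sqrt{v(X)}\,\eta,\qquad \eta\ \text{independent of}\ X. \tag{1.1}$$
Feng and Song (2026) work instead in the general regression
$$Y=m(X)+\varepsilon,\qquad \mathbb E[\varepsilon\mid X]=0,\qquad \mathbb E[\varepsilon^2\mid X]=v(X), \tag{1.2}$$
where conditional skewness and kurtosis may change with $X$. For a smooth mean, their tests are valid in (1.2) and still detect Pitman alternatives at the root-$n$ rate.

This raises a question that appears not to have been studied. Is there heteroskedasticity that can be detected under (1.1) but by no test under (1.2), and if so, which moment is responsible? Kurtosis is the obvious candidate, since it governs the calibration of variance tests (Box, 1953; Koenker, 1981). We show that the loss comes from skewness.

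Three studies are closest to ours. Kotekal and Kundu (2025) obtain minimax rates for testing homoskedasticity on a univariate grid, with identically distributed standardized errors. Shen et al. (2020) obtain minimax rates for estimating $v$ in (1.1) under a univariate random design, where unusually close pairs of design points improve on the fixed-design rates of Wang et al. (2008). Aronow and Lopatto (2026) estimate a constant variance in (1.2) under a rough design; see also Dobriban et al. (2026). Aronow and Lopatto point out that their lower bound does not cover a common error law. None of these papers gives a testing rate under a random design or separates the two models.

We make three contributions. First, we find the minimax separation rate in (1.2), up to constants, for every dimension and smoothness. Second, we construct a test that can be polynomially faster when the third conditional moment is constant. It rests on an identity that expresses the squared variance through triples of nearby observations instead of quadruples. Third, for $\beta\le2\tau$, we show that the exponent of this test cannot be improved even in (1.1) with symmetric errors. This lower bound is the main technical step. It uses Newton's identities to pass the effect of heteroskedasticity along a chain of spatial scales.

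Section 2 defines the hypotheses and statistics, and Section 3 states the results. Section 4 treats an unknown design density, and Section 5 concludes. Proofs are in Appendix A.

## 2 Hypotheses and Test Statistics

### 2.1 The Hypotheses

We observe $n$ independent copies of $(X,Y)$ from (1.2), where $X\in[0,1)^q$ has law $P_X$ and density $f$. Integrals, inner products and norms of functions of $x$ refer to $P_X$. Write $\mu_r(X)=\mathbb E[\varepsilon^r\mid X]$ and $\bar v=\int v$. We test
$$H_0:\ v(X)\text{ is a.s. constant}\qquad\text{against}\qquad H_1(\rho):\ \|v-\bar v\|\ge\rho .$$
The mean has smoothness $\tau>0$ and the variance has smoothness $\beta>0$. Three exponents will appear:
$$\gamma_0=\frac{2\beta}{4\beta+q},\qquad \gamma_1=\frac{4}{4+q/\tau+q/(\beta\vee2\tau)},\qquad \gamma_2=\frac{11\tau}{12\tau+4q}.$$
The first is the classical exponent of signal detection (Ingster and Suslina, 2003). For $\beta\le2\tau$, the second equals $8\tau/(8\tau+3q)$.

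### 2.2 Test Statistics

Let $V_j\subset L^2(P_X)$ consist of the functions that are polynomials of degree less than $\tau\vee\beta$ on each dyadic cube of side $2^{-j}$. Let $\Pi_j$ be the orthogonal projection onto $V_j$, with kernel $K_j$.

**A statistic for unrestricted errors.** Given a target separation $\rho$, let $J$ and $M$ be the smallest integers with $2^{-J\beta}\le\rho$ and $2^{-2M\tau}\le\rho$. Split the sample into four parts $\mathcal I_1,\dots,\mathcal I_4$ of size $N=\lfloor n/4\rfloor$. Put $\hat m_k=N^{-1}\sum_{i\in\mathcal I_1}Y_iK_k(\cdot,X_i)$ and
$$\hat v_k(g)=\frac1N\sum_{i\in\mathcal I_2}\Big\{Y_i^2g(X_i)-Y_i\big[(2\,\mathrm{Id}-\Pi_k)(g\hat m_k)\big](X_i)\Big\}.$$
This is a second-order estimator of $\langle g,v\rangle$ of the kind studied by Robins et al. (2008).

Let $J_0=J\wedge M$, let $W_{J_0}$ be the orthogonal complement of the constants in $V_{J_0}$, and put $k_{J_0}=M$. For $J_0<j\le J$, put
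$$W_j=V_j\ominus V_{j-1},\qquad k_j=0\vee\big\lceil M-\tfrac34(j-M)\big\rceil .$$
Define $\hat d_j\in W_j$ by $\langle g,\hat d_j\rangle=\hat v_{k_j}(g)$ for $g\in W_j$, and compute a copy $\hat d_j'$ from $\mathcal I_3,\mathcal I_4$. The first statistic is
$$\hat T_n=\sum_{j=J_0}^J\langle\hat d_j,\hat d_j'\rangle .$$

**A statistic for a constant third moment.** Let $j_0$ be the smallest integer with $2^{j_0q}\ge n$. For a constant $s$, set
$$a=m-\Pi_{j_0}m,\qquad\delta=v-s,\qquad b=a^2+\delta,\qquad c=a^3+3a\delta+\mu_3 .$$
With $Z=Y-\Pi_{j_0}m(X)$, the functions $a,b,c$ are the regressions of $Z$, $Z^2-s$ and $Z^3-3sZ$ on $X$. Expanding the products gives
$$b^2-\tfrac12ac-\tfrac12a^2b=\delta^2-\tfrac12a\mu_3. \tag{2.1}$$
Since $\int a=0$, the left side integrates to $\|\delta\|^2$ when $\mu_3$ is constant. It is cubic in the regressions, whereas $\delta^2=(b-a^2)^2$ is quartic.

Take $s$ to be $\hat v_M(1)$, computed from half of the data and truncated to $[0,L]$, with $L$ as in Section 3.1. From the other half, draw twenty disjoint samples whose sizes are independent Poisson variables with mean $N=n/80$. If the data run out, which has exponentially small probability, do not reject.

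Use these samples in groups of four. Three samples in a group give independent estimates $N^{-1}\sum_iY_iK_{j_0}(\cdot,X_i)$ of $\Pi_{j_0}m$. They yield three residuals $\hat\varepsilon_{i1},\hat\varepsilon_{i2},\hat\varepsilon_{i3}$ for each observation $i$ in the fourth. Let $\hat a$, $\hat b$ and $\hat c$ be the signed measures that put at $X_i$ the masses
$$\frac{\hat\varepsilon_{i1}}N,\qquad\frac{\hat\varepsilon_{i1}\hat\varepsilon_{i2}-s}N,\qquad\frac{\hat\varepsilon_{i1}(\hat\varepsilon_{i2}\hat\varepsilon_{i3}-3s)}N .$$
The product of two residuals mirrors the kernel of Feng and Song (2026). Given $s$, the five groups produce independent measures $\hat a,\hat a',\hat b,\hat b',\hat c$, whose expectations have $P_X$-densities $a,a,b,b,c$.

Write $\tilde\Pi_i=\Pi_{j_0+i}$ for $i\ge0$, $\tilde\Pi_{-1}=0$, and $D_i=\tilde\Pi_i-\tilde\Pi_{i-1}$. Let $I\ge0$ and $J'\ge2I$ be the smallest integers with
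$$2^{-(4j_0+3I)\tau}\le n^{-2\gamma_2},\qquad2^{-(j_0+J')\beta}\le\rho .$$
Define
$$\mathcal T(g_1,g_2,g_3)=\sum\int(D_{i_1}g_1)(D_{i_2}g_2)(D_{i_3}g_3),$$
summed over the triples whose smallest entry $k$ and middle entry $i$ satisfy $3i+2k\le5I$. Multiscale truncations of cubic functionals go back to Kerkyacharian and Picard (1996) and Tchetgen et al. (2008). The form $\mathcal T$ has a bounded kernel (Section A.3), so it applies to measures. The second statistic is
$$\hat S_n=\langle\tilde\Pi_{J'}\hat b,\tilde\Pi_{J'}\hat b'\rangle-\tfrac12\langle\tilde\Pi_{J'}\hat a,\tilde\Pi_{J'}\hat c\rangle-\tfrac12\mathcal T(\hat a,\hat a',\hat b).$$
Each test rejects when its statistic exceeds a sufficiently large constant multiple of $\rho^2$.

## 3 Asymptotic Theory

### 3.1 Basic Assumptions

Fix $L\ge16\vee2^{q+1}$. The Hölder ball $\mathcal H^s(L)$ consists of the functions whose derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of that order are $(s-\lceil s\rceil+1)$-Hölder with constant $L$.

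**Assumption 1.** The density $f$ is known and bounded by $L$. Every dyadic cube $Q$ has probability either zero or at least $|Q|/L$.

**Assumption 2.** $m\in\mathcal H^\tau(L)$ and $v\in\mathcal H^\beta(L)$.

**Assumption 3.** $\mu_6(X)\le L$ a.s.

Let $\mathcal P$ be the class of distributions satisfying these assumptions. We consider three subclasses:

- $\mathcal P_4$, in which $\mu_4=3v^2$ and the skewness is unrestricted.
- $\mathcal P_3$, in which $\mu_3$ is an unknown constant and the kurtosis is unrestricted.
- $\mathcal P_{LS}\subset\mathcal P_3$, in which (1.1) holds and $\eta$ has an unknown symmetric law.

For a class $\mathcal C$, the minimax risk is
$$R_n(\rho,\mathcal C)=\sup_f\inf_\varphi\Big\{\sup_{H_0}\mathbb P(\varphi=1)+\sup_{H_1(\rho)}\mathbb P(\varphi=0)\Big\},$$
where the inner suprema run over the members of $\mathcal C$ with design density $f$. The class has *exponent* $\gamma^*$ if $R_n(n^{-\gamma},\mathcal C)$ tends to zero for $\gamma<\gamma^*$ and to one for $\gamma>\gamma^*$.

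### 3.2 Unrestricted Higher-Order Moments

**Theorem 3.1.** *Let $\rho=n^{-(\gamma_0\wedge\gamma_1)}$. For each $\alpha\in(0,1)$ there are $c_\alpha,C_\alpha>0$ such that, for all large $n$,*
$$R_n(C_\alpha\rho,\mathcal P)\le\alpha,\qquad R_n(c_\alpha\rho,\mathcal P)\ge1-\alpha .$$
*The test based on $\hat T_n$ attains the upper bound. If $\gamma_1\le\gamma_0$, the lower bound also holds for $\mathcal P_4$. If $\beta\le2\tau$, these lower bounds hold for the uniform design.*

For $\beta>2\tau$, the exponent $\gamma_1$ is a testing counterpart of the estimation exponent of Shen et al. (2020). For $\beta\le2\tau$, it no longer depends on $\beta$.

### 3.3 A Constant Third Moment

**Theorem 3.2.** *Let $q>8\tau$ and $\rho=n^{-(\gamma_0\wedge\gamma_2)}$. For each $\alpha\in(0,1)$ there is $C_\alpha$ such that the test based on $\hat S_n$ gives $R_n(C_\alpha\rho,\mathcal P_3)\le\alpha$ for all large $n$.*

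The next theorem shows that, for $\beta\le2\tau$, symmetry and full independence of the standardized error do not improve this exponent.

**Theorem 3.3.** *Let $\beta\le2\tau$. Then $R_n(n^{-\gamma},\mathcal P_{LS})\to1$ for every $\gamma>\gamma_0\wedge\gamma_2$.*

**Remark 1 (Origin of the Exponents).** The following heuristic explains the two rates for $\beta\le2\tau$. Cubes of side $h\ll n^{-1/q}$ contain about $n^4h^{3q}$ quadruples of observations and $n^3h^{2q}$ triples. A quadruple statistic has null bias $h^{4\tau}$, and the balance $\rho^2=h^{4\tau}=(n^4h^{3q})^{-1/2}$ gives $\gamma_1$. For a triple statistic, variation of the mean within a cube looks like a third moment of size $h^{3\tau}$. In (2.1) this multiplies $a$, which has size $n^{-\tau/q}$. The balance $\rho^2=h^{3\tau}n^{-\tau/q}=(n^3h^{2q})^{-1/2}$ gives $\gamma_2$.

### 3.4 The Price of Robustness

**Corollary 1.** *Let $\beta\le2\tau$. Then $\mathcal P_{LS}$ and $\mathcal P_3$ both have exponent $\gamma_0\wedge\gamma_2$, and $\mathcal P$ has exponent $\gamma_0\wedge\gamma_1$. The two exponents differ if and only if*
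$$q(3\beta-4\tau)>8\tau\beta. \tag{3.1}$$
*In that case $\mathcal P_4$ shares the smaller exponent $\gamma_1$ with $\mathcal P$, and a polynomial gap between $\mathcal P_3$ and $\mathcal P_4$ is already present under the uniform design.*

For a Lipschitz mean and $\beta=2$, for instance, robustness is free in dimensions $q\le8$. For $q\ge9$ it lowers the exponent from $11/(12+4q)$ to $8/(8+3q)$.

**Remark 2 (Size of the Loss).** The loss is polynomial but small. For $\beta\le2\tau$,
$$\frac{\gamma_2}{\gamma_1}=\frac{88\tau+33q}{96\tau+32q}<\frac{33}{32},$$
and the ratio of the two minimax exponents approaches this bound when $\beta=2\tau$ and $q/\tau\to\infty$. If $\tau\ge q/4$, there is no loss for any $\beta$: then $\gamma_0\le\gamma_1$, and the bound $\gamma_0$ holds in $\mathcal P_{LS}$ by Section A.5. This range includes the condition $\tau>q$ of Feng and Song (2026).

## 4 Implementation with an Unknown Design Density

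Suppose that $f$ is unknown, with $f\in\mathcal H^\lambda(L)$ and $f\ge1/L$. A separate part of the sample yields a density $\hat f$ with $\|f/\hat f-1\|_\infty\le\epsilon_n=C(\log n/n)^{\lambda/(2\lambda+q)}$, with probability tending to one uniformly (Giné and Nickl, 2016, Chapter 5). Compute the statistics as if $\hat f$ were the design density.

In the proofs, every regression function is then multiplied by $f/\hat f$. The variance bounds and the norms change only by constants. Since projections are bounded in supremum norm, $\sum_j\mathbb E\hat d_j$ moves by $O(\epsilon_n\log n)$ and $\mathbb E\hat S_n$ moves by $O(\epsilon_n\log^2n)$.

Hence the upper bound of Theorem 3.1 persists if $\lambda/(2\lambda+q)>\gamma_0\wedge\gamma_1$, and Theorem 3.2 persists if $\lambda/(2\lambda+q)>2(\gamma_0\wedge\gamma_2)$. Both right sides are below $1/2$, so a finite $\lambda$ suffices. The gap under (3.1) therefore also occurs with a smooth unknown design.

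## 5 Concluding Remarks

For $\beta\le2\tau$, the cost of passing from the symmetric location-scale model to the general regression is determined exactly at the level of exponents. Covariate dependence of the third moment accounts for all of it.

Some questions remain. For $\beta>2\tau$, we know the rate in $\mathcal P$, but we have not determined the exponent of $\mathcal P_3$ when $\gamma_1<\gamma_0$. Theorem 3.3 leaves a subpolynomial factor open. That theorem, and the bound $\gamma_1$ for $\beta>2\tau$, use design densities that vanish on part of the cube. Location-scale models with skewed $\eta$ are not covered, because their third moment varies under the alternative. Finally, our tests use the smoothness indices and are meant to establish rates rather than to replace bootstrap procedures.

## Appendix A Proofs

Constants $C$ do not depend on $n$ or on the distribution, and $n$ is large.

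### A.1 Projections

**Lemma A.1.** *Write $m_k^\perp=m-\Pi_km$.*

1. *$K_j(x,y)$ vanishes unless $x$ and $y$ share a cube of side $2^{-j}$. Moreover, $|K_j|\le C2^{jq}$ and $\|\Pi_jg\|_\infty\le C\|g\|_\infty$.*
2. *$\|v-\Pi_jv\|_\infty\le C2^{-j\beta}$ and $\|m_k^\perp\|_\infty\le C2^{-k\tau}$.*
3. *For $j\ge k$ and $p=1,2,3$, $\|(\mathrm{Id}-\Pi_j)(m_k^\perp)^p\|_\infty\le C2^{-j\tau-(p-1)k\tau}$.*

*Proof.* In a cube $Q$ of positive probability, the set $\{f\ge1/(2L)\}$ occupies a fraction at least $1/(2L^2)$. Among polynomials $g$ of bounded degree with $\sup_Q|g|=1$, the fraction of $Q$ where $|g|\le\epsilon$ tends to zero uniformly with $\epsilon$, by compactness. Hence $\sup_Qg^2\le C|Q|^{-1}\int_Qg^2$ for polynomials of bounded degree. This proves (1), and Taylor approximation gives (2).

On a cube of side $2^{-k}$, write $m_k^\perp=(m-t)-\Pi_k(m-t)$, where $t$ is a Taylor polynomial of $m$. After the cube is rescaled to unit size, both terms have $\tau$-Hölder norm at most $C2^{-k\tau}$. The $p$th power of $m_k^\perp$ then has norm at most $C2^{-pk\tau}$. Taylor approximation at relative scale $2^{-(j-k)}$ gives (3). ∎

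### A.2 Upper Bound in Theorem 3.1

Direct calculation gives $\mathbb E\hat v_k(g)=\langle g,v+(m_k^\perp)^2\rangle$. Let $d_j=\mathbb E\hat d_j$ and $d=\sum_jd_j$. By Lemma A.1, $d_j$ differs in norm from the projection of $v$ onto $W_j$ by at most $C2^{-2M\tau}\le C\rho$ when $j=J_0$. For $j>J_0$, the difference is at most
$$C2^{-(j+k_j)\tau}\le C\rho\,2^{-(j-M)\tau/4}.$$
Thus $\|d-(v-\bar v)\|\le C\rho$, and $\mathbb E\hat T_n=\|d\|^2$.

Given $\mathcal I_1$, the variance of $\hat v_k(g)$ is at most $C(\|g\|^2+\|g\hat m_k\|^2)/n$. Also $\mathbb E\hat m_k(x)^2\le C(1+2^{kq}/n)$. The conditional mean of $\hat v_k(g)$ is a constant minus $\langle g(2m-\Pi_km),\hat m_k\rangle$, so it has variance at most $C\|g\|^2/n$. The covariance operator of $\hat d_j$ therefore has norm at most $s_j=C(1+2^{k_jq}/n)/n$, and
$$\operatorname{Var}\langle\hat d_j,\hat d_j'\rangle\le C2^{jq}s_j^2+2s_j\|d_j\|^2 .$$

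If $j>J_0$ and $k_j>0$, then $j/2+k_j\le3M/2-(j-M)/4+1$. Summing geometric series and using $\rho\ge n^{-\gamma_0}\vee n^{-\gamma_1}$, we obtain
$$\sum_j2^{jq/2}s_j\le C\Big(\frac{2^{Jq/2}}n+\frac{2^{J_0q/2+Mq}}{n^2}\Big)\le C\rho^2 .$$
By the triangle and Cauchy–Schwarz inequalities, $\hat T_n$ has standard deviation at most $C(\rho^2+\rho\|d\|)$. Chebyshev's inequality completes the proof. ∎

### A.3 Proof of Theorem 3.2

Since $q>8\tau$, we have $2\tau/q<\gamma_2<1/4$, and also $\gamma_2\le4\tau/(4\tau+q)$. Section A.2 with $g=1$ gives
$$\mathbb E(s-\bar v)^2\le C\big(\rho^2+n^{-1}+\rho^{-q/(2\tau)}n^{-2}\big)\le C\rho^2 .$$
Now $\|\delta\|^2=\|v-\bar v\|^2+(s-\bar v)^2$. By Chebyshev's inequality it suffices to show, conditionally on $s$, that
$$\big|\mathbb E\hat S_n-\|\delta\|^2\big|\le C(\rho^2+\rho\|\delta\|),\qquad\operatorname{Var}\hat S_n\le C\rho^4. \tag{A.1}$$
Put $u=2^{-j_0\tau}$. The definitions of $I$, $J'$ and $\gamma_2$ give
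$$u^22^{-3I\tau/2}\le\rho,\qquad\frac{2^{2Iq}}n\asymp n^{-4\gamma_2}\le\rho^4,\qquad\frac{2^{J'q}}n\le C\rho^4. \tag{A.2}$$

The expansion of $\int a^2b$ over all index triples converges absolutely, by Lemma A.1. Order each triple, breaking ties by position, and sum over its largest entry. For each pair $k\le i$, this leaves at most six terms of the form
$$\int(D_kg)\,(D_ig')\,(\mathrm{Id}-\tilde\Pi_{i'})g'',\qquad i'\in\{i-1,i\}, \tag{A.3}$$
where $(g,g',g'')$ is a permutation of the arguments. The form $\mathcal T$ keeps the finitely many terms with $3i+2k\le5I$.

**Bias.** By (2.1), we need only bound the truncation errors. Lemma A.1 gives
$$\|(\mathrm{Id}-\tilde\Pi_{J'})b\|^2\le C(u^42^{-2J'\tau}+\rho^2).$$
Since $\mu_3$ is constant, it also gives
$$|\langle(\mathrm{Id}-\tilde\Pi_{J'})a,c\rangle|\le C(u^42^{-2J'\tau}+u^22^{-J'\tau}\|\delta\|).$$
Both are of the order required in (A.1), because $J'\ge2I$.

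Substitute $b=a^2+\delta$ into (A.3). Use supremum norms for the factors involving $a$ or $a^2$, and the $L^2$ norm for the factor involving $\delta$. This bounds (A.3) by
$$Cu^42^{-(2i+k)\tau}+Cu^22^{-(i+k)\tau}\|\delta\| .$$
An omitted pair has $i>I$, $k>(5I-3i)/2$ and $i+k>5I/3$. Summing over omitted pairs,
$$\sum2^{-(2i+k)\tau}\le C\sum_{i>I}2^{-(5I+i)\tau/2}\le C2^{-3I\tau},\qquad\sum2^{-(i+k)\tau}\le C(I+1)2^{-5I\tau/3}\le C2^{-3I\tau/2}.$$
Together with (A.2), this proves the bias bound.

**Variance.** Let $\hat\nu$ be one of the five measures, with masses $Z_i/N$. Let $\varphi$ be supported in a cube $Q$ of side $2^{-j_0}$. Conditioning on the three preliminary estimates and using the Poisson second-moment formula gives
$$\mathbb E\Big(\int\varphi\,d\hat\nu\Big)^2\le\{N^{-1}+P_X(Q)\}\int\varphi^2\,\mathbb E[Z_i^2\mid X_i=\cdot\,]\le\frac Cn\|\varphi\|^2. \tag{A.4}$$
The last step uses Assumption 3, the independence of the three estimates, and the bound $C(1+2^{j_0q}/n)\le C$ on their pointwise second moments.

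The restrictions of the measures to different such cubes are independent. Consider a $p$-linear form in distinct measures whose kernel $\mathcal K$ is supported on $\bigcup_QQ^p$. Applying (A.4) in each argument and adding over $Q$ bounds its variance by $Cn^{-p}\|\mathcal K\|^2$.

For the bilinear terms, $\|\mathcal K\|^2=\dim V_{j_0+J'}\le Cn2^{J'q}$. Their variances are thus at most $C\rho^4$. The kernel of (A.3) is
$$\mathcal K(x_1,x_2,\cdot)=(\mathrm{Id}-\tilde\Pi_{i'})\{D_k(\cdot,x_1)D_i(\cdot,x_2)\}.$$
It is bounded, and $\|\mathcal K\|^2\le\int D_k(x,x)D_i(x,x)\le Cn^22^{(i+k)q}$. Since $i+k=\frac25(3i+2k)-\frac15(i-k)$, the standard deviation of the cubic term is at most
$$Cn^{-1/2}\sum_{k\le i,\ 3i+2k\le5I}2^{(i+k)q/2}\le Cn^{-1/2}2^{Iq}\le C\rho^2 .$$
This proves (A.1). ∎

### A.4 Tools for the Lower Bounds

We replace the sample size by a Poisson variable with mean $2n$, which exceeds $n$ with probability tending to one. Suppose one prior is supported on $H_0$ and another gives $H_1(\rho)$ probability tending to one. Le Cam's inequality bounds the risk below by $1-\sqrt{\chi^2}-o(1)$, where $\chi^2$ is the divergence between the two mixtures. Recall that $1+\chi^2$ is multiplicative over independent cubes.

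Suppose a cube has a bounded expected number of points. Let $k$ be its number of points, and let $\mathcal N$ count its tuples of at most four distinct points with a given property. Mecke's formula gives
$$\mathbb E[C^k\mathcal N]\le C'\,\mathbb E\mathcal N. \tag{A.5}$$

The next two devices are standard. Shen et al. (2020) use both moment matching and designs with gaps. Aronow and Lopatto (2026) use finitely supported responses, Hermite perturbations, and bumps whose squares sum to one.

**Prescribed cumulants.** Let $\mathrm{He}_{\mathbf j}$ denote the Hermite polynomials on $\mathbb R^d$. Let $G$ be the product of $d$ Gauss–Hermite laws with $R+1$ nodes. Each factor shares its moments through order $2R+1$ with $N(0,1)$. For $w_{\mathbf 0}=1$ and small remaining $w_{\mathbf j}$, let $G_w$ have $G$-density
$$\sum_{|\mathbf j|\le R}w_{\mathbf j}\mathrm{He}_{\mathbf j}/\mathbf j!\ \ge\ 1/2 .$$
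By orthogonality, $\mathrm{He}_{\mathbf j}$ has mean $w_{\mathbf j}$ under $G_w$ for $|\mathbf j|\le R$. Choosing $w$ from the expansion $e^{\Lambda(t)-|t|^2/2}=\sum w_{\mathbf j}t^{\mathbf j}/\mathbf j!$ proves the following.

**Lemma A.2.** *Let $\Lambda$ be a polynomial of degree at most $R$ with $\Lambda(0)=0$. If its coefficients are sufficiently close to those of $|t|^2/2$, then some $G_w$ has cumulant generating function $\Lambda$ through order $R$. All these laws have the same finite support.*

**Designs with gaps.** Take a fixed number $p$ of dyadic side lengths whose successive ratios tend to infinity. Choose an integer $g$ with $(1-2^{1-g})^{pq}\ge1/2$. The *core* of a cube is what remains after deleting a margin of $2^{-g}$ times its side. Let $X$ be uniform on the points that lie in a core at all $p$ scales.

Then $f\le2$. A dyadic cube of positive probability is cut by the margin of a strictly larger cube at no more than one scale. That cut leaves a fraction at least $2^{-q}$, and the smaller scales leave at least half of the rest. Thus Assumption 1 holds. At each of the $p$ scales, the cubes of positive probability carry translates of the same design.

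For both these designs and the uniform design, $\phi_Q$ denotes a rescaled copy of a fixed smooth $[0,1]$-valued bump. It equals one on the core of $Q$ and is supported in the interior of $Q$.

### A.5 Lower Bounds in Theorem 3.1

Below, $\zeta$ and $\varsigma$ with subscripts denote independent random signs, and $c_0>0$ is a small constant.

**The exponent $\gamma_0$.** Let $\epsilon=c_0n^{-\gamma_0}$, take cubes of side $h\asymp n^{-\gamma_0/\beta}$, and put $m=0$. Under the alternative let $v=1+\epsilon\sum_Q\zeta_Q\phi_Q$. We use two models.

- For the uniform design, take $R=4$ and $Y\mid X\sim G_{(0,v(X)-1,0,0)}$, with $v=1$ under the null.
- For $\mathcal P_{LS}$, use gaps at scale $h$. Take Gaussian errors under the alternative, and $Y\sim\frac12N(0,1+\epsilon)+\frac12N(0,1-\epsilon)$ under the null.

In both models, an observation in $Q$ has likelihood ratio $1+\epsilon\zeta_Q\phi_Q(x)\psi(y)$, where $\psi$ is centered and has bounded variance under the null. Hence
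$$1+\chi^2\le\cosh(Cn\epsilon^2h^q)^{h^{-q}}\le\exp(Cn^2\epsilon^4h^q)\le\exp(Cc_0^4).$$
By the law of large numbers, $\|v-\bar v\|\ge\epsilon/C$ with probability tending to one. This proves the bound $\gamma_0$ for all $\tau$ and $\beta$.

**The exponent $\gamma_1$.** Let $\gamma_1\le\gamma_0$, $\rho=n^{-\gamma_1}$ and $\epsilon=c_0\rho$. Take dyadic cubes $Q$ of side $h\asymp\rho^{1/(2\tau)}$ inside blocks $B$ of side $\bar h\asymp\rho^{1/(\beta\vee2\tau)}$. If $\beta\le2\tau$, take $\bar h=h$ and the uniform design. Otherwise use gaps at both scales. We have $\rho^4n^4h^{2q}\bar h^q\asymp1$ and $\rho^4n^2\bar h^q\ge1/C$, so $nh^q\le C$.

For $x\in Q\subset B$, let $Y$ have law $G_{(m(x),\,\epsilon\phi_Q^2(x),\,0,\,0)}$, where
$$m=\sqrt{\epsilon u_B}\,\varsigma_Q\phi_Q,\qquad\text{so that}\qquad v=1+\epsilon(1-u_B)\phi_Q^2 .$$
Put $u_B=1$ under the null and $u_B=1-\zeta_B$ under the alternative. With gaps, the alternative variance agrees on the support with $1+\epsilon\sum_B\zeta_B\phi_B$. Assumption 2 therefore holds for small $c_0$. Under the alternative, $\|v-\bar v\|\ge\epsilon/C$ with probability tending to one.

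Given $k$ design points in $Q$ and $u_B=u$, the responses have density
$$p_u=\mathbb E_\varsigma\prod_{i=1}^k\Big\{1+\sqrt{\epsilon u}\,\varsigma\,\phi_Q(x_i)y_i+\tfrac12\epsilon\phi_Q^2(x_i)\mathrm{He}_2(y_i)\Big\}$$
with respect to $G^{\otimes k}$. This is a polynomial in $\epsilon u$ of degree at most $k/2$, with coefficients bounded by $C^k$. For $u\in\{0,2\}$, it follows that
$$p_1\ge2^{-k},\qquad|p_u-p_1|\le C^k\epsilon\,1(k\ge2),\qquad|p_0+p_2-2p_1|\le C^k\epsilon^2\,1(k\ge4).$$
Let $g_{uu'}$ be the null expectation of $(p_u/p_1-1)(p_{u'}/p_1-1)$. By (A.5),
$$|g_{uu'}|\le C\epsilon^2(nh^q)^2,\qquad\sum_{u,u'\in\{0,2\}}g_{uu'}\le C\epsilon^4(nh^q)^4 .$$
A block contains $N_B\le(\bar h/h)^q$ cubes of positive probability, and $N_B^2\epsilon^4(nh^q)^4\le Cc_0^4\bar h^q\to0$. Its divergence thus satisfies
$$\chi_B^2=\tfrac14\sum_{u,u'}(1+g_{uu'})^{N_B}-1\le CN_B^2\epsilon^4(nh^q)^4\le Cc_0^4\bar h^q .$$
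Multiplying over the blocks gives $1+\chi^2\le\exp(Cc_0^4)$.

**Reduction to $\mathcal P_4$.** The laws just used have cumulants $(m,v,\kappa_3,\kappa_4)$ with $\kappa_3=O(\rho^{3/2})$ and $\kappa_4=O(\rho^2)$. This follows by expanding $\log(1+mt+\epsilon\phi_Q^2t^2/2)$.

Take smooth bumps $\psi_l$ at scale $h^3$, with bounded overlap and $\sum_l\psi_l^2=1$. Put $\sigma=c_0h^{3\tau}\asymp\rho^{3/2}$ and $z=\sigma\sum_l\varsigma_l\psi_l$, with fresh signs. Replace the law at $x$ by the law of Lemma A.2 with cumulants
$$(m+z,\ v-\sigma^2,\ \kappa_3+gz,\ 0),\qquad g=\frac{\kappa_4-\mathbb Ez^4+3\sigma^4}{4\sigma^2}.$$
This is possible because $gz=O(\rho^{1/2})$. The new distributions lie in $\mathcal P_4$, and $v-\bar v$ is unchanged.

Since $z(x)$ is symmetric with variance $\sigma^2$,
$$\mathbb E\exp(zt-\sigma^2t^2/2+gzt^3/6)=1+\kappa_4t^4/24+O(t^5).$$
Averaging over $z(x)$ therefore restores the first four moments, and hence the original five-point law. Finally, $n^2h^{3q}\to0$. With probability tending to one, no two design points share a bump $\psi_l$, and then the $z(X_i)$ are conditionally independent. Both mixtures thus change by $o(1)$ in total variation. ∎

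### A.6 Proof of Theorem 3.3

If $q\le8\tau$, then $\gamma_0\le4\tau/(8\tau+q)\le\gamma_2$. In view of Section A.5, we may therefore assume $q>8\tau$ and fix $\gamma>\gamma_2$. It suffices to construct asymptotically indistinguishable priors with separation of order $n^{-\gamma}/\log^4n$.

**Step 1: Scales.** Put $\mu=\gamma q/(2\tau)$. Then $\mu>1$, and $\gamma>\gamma_2$ is equivalent to $(11-8\mu)/3<4\gamma$. Choose an integer $r_*$ so large that $\Delta=(\mu-1)/r_*$ satisfies $(11-8\mu+2\Delta)/3<4\gamma$. Take dyadic lengths with
$$h_r^q\asymp n^{-\mu-(r-1)\Delta/3}\quad(1\le r\le r_*+1),\qquad\bar h_r^q\asymp n^{-\mu+r\Delta}\quad(0\le r\le r_*),$$
where $\bar h_0=h_1$, and put $\bar h_{r_*+1}=\bar h_{r_*}$. For $1\le r\le r_*+1$,
$$h_r^{3\tau}\bar h_{r-1}^\tau\asymp n^{-2\gamma},\qquad n^4h_r^{2q}\bar h_r^q\le Cn^{(11-8\mu+2\Delta)/3}=o(n^{4\gamma}). \tag{A.6}$$
Use the design with gaps at all these scales. The largest cubes have volume of order $1/n$.

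**Step 2: Two identities.** Define the polynomials
$$\pi=p_1^3-p_1p_2,\qquad F_3=2p_1^3-3\pi,\qquad F_4=p_2^2+2p_1^2p_2-p_1^4 .$$
Let $p_j$ be the power sums and $e_j$ the elementary symmetric polynomials of any finite set of variables. Newton's identities state that $6e_3=p_1^3-3p_1p_2+2p_3$ and $24e_4=p_1^4-6p_1^2p_2+3p_2^2+8p_1p_3-6p_4$. They give
$$F_3=2p_3-6e_3,\qquad F_4=8e_4-8p_1e_3+2p_4. \tag{A.7}$$
Also, $\pi=0$ when there is at most one variable.

**Step 3: The priors.** Fix $R\ge6$ with $2(R+1)\tau>q$. With $\ell=1/\log n$, put
$$\sigma_r=\ell h_r^\tau,\quad\nu_1=\ell^4\sigma_1^4,\quad\nu_r=\ell^2\sigma_r^4\ \ (r\ge2),\quad s_r=\ell\sigma_r\sqrt{\nu_r},\quad\vartheta_r=\tfrac43\sum_{j\le r}\nu_j,$$
with $\vartheta_0=0$. Note that $\nu_r=o(\nu_1)$ for $r\ge2$.

The priors have independent layers $r=1,\dots,r_*+1$. Layer $r$ has one family of fine cubes $Q$, of side $h_r$. It has two families of coarse cubes $B$, of sides $\bar h_{r-1}$ and $\bar h_r$. Families are treated as distinct even when their sides coincide. Set $\theta_B=\vartheta_{r-1}$ in the first coarse family and $\theta_B=-\vartheta_r$ in the second. The exception is the second family of the last layer, where $\theta_B=0$.

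Each coarse cube carries an independent vector $(A_B,U_B,U_B')$. Through order $R$, its moments are those of a centered Gaussian vector with standard deviations $\ell\,\mathrm{side}(B)^\tau$, $s_r$ and $s_r$. Under the null, all its covariances vanish. Under the alternative,
$$\operatorname{Cov}(A_B,U_B)=2\theta_B,\qquad\operatorname{Cov}(A_B,U_B')=-3\theta_B,\qquad\operatorname{Cov}(U_B,U_B')=0 .$$
We have $|\theta_B|\le C\ell^8n^{-2\gamma}$, while (A.6) gives $s_r\,\ell\,\mathrm{side}(B)^\tau\ge\ell^7n^{-2\gamma}/C$. The correlations are thus $O(\ell)$. Lemma A.2 supplies such vectors, with each coordinate bounded by $C$ standard deviations.

For a fine cube $Q$, let $\bar U_Q$ and $\bar U'_Q$ be the sums of $U_B$ and $U_B'$ over the two coarse cubes of its layer that contain it. Given the coarse variables, draw independent pairs $(\xi_Q,\omega_Q)$. Through order $R$, their cumulant generating function in the variables $(p_1,p_2)$ is
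$$\begin{aligned}
&\tfrac12\sigma_r^2p_1^2+\bar U_Qp_1^3&&\text{under the null, where }\omega_Q=0,\\
&\tfrac12\sigma_r^2p_1^2+\bar U_Qp_1^3+\bar U_Q'\pi-s_r^2\pi^2+\nu_rF_4&&\text{under the alternative.}
\end{aligned}$$
For the standardized pair $(\xi_Q/\sigma_r,\ \omega_Q/\sqrt{2\nu_r})$, the non-Gaussian coefficients are at most
$$C\Big(\frac{s_r}{\sigma_r^3}+\frac{s_r}{\sigma_r\sqrt{\nu_r}}+\frac{\sqrt{\nu_r}}{\sigma_r^2}\Big)=O(\ell).$$
Lemma A.2 applies again, in one dimension under the null. It gives $|\xi_Q|\le C\sigma_r$ and $|\omega_Q|\le C\sqrt{\nu_r}$.

Under both priors, put $m=\sum_BA_B\phi_B+\sum_Q\xi_Q\phi_Q$, summing over all layers. Under the alternative, the errors are Gaussian with variance $v=1+2\sum_Q\omega_Q\phi_Q$. Under the null, they are independent copies of $\sqrt{1+\zeta}\,Z$. Here $Z$ is standard normal, and $\zeta$ is an independent Gauss–Hermite variable scaled to have variance $16\sum_r\nu_r$.

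Since $\beta\le2\tau$ and $\ell\to0$, both priors are supported in $\mathcal P_{LS}$. The null prior has $v=1$. Under the alternative, the $\omega_Q$ of layer one are conditionally independent and centered, with variance $2\nu_1$. The other layers contribute $o(\sqrt{\nu_1})$ to $v$. Hence
$$\|v-\bar v\|^2=(8+o_p(1))\nu_1,\qquad\sqrt{\nu_1}\asymp\ell^4n^{-\gamma}.$$

**Step 4: Cancellation.** Both mixtures factor over the largest cubes. Fix one such cube and condition on its design points $x_1,\dots,x_k$. Given all latent variables, the responses are independent $N(m(x_i),1+\delta_i)$. Here $\delta_i=\zeta_i$ under the null and $\delta_i=v(x_i)-1$ under the alternative. Let $\mathcal M_0$ and $\mathcal M_1$ be the null and alternative values of the power series
$$\mathbb E\exp\sum_{i=1}^k\{m(x_i)t_i+\delta_it_i^2/2\}.$$

A subscript $Q$ or $B$ on a symmetric polynomial means that it is evaluated at the $t_i$ with $x_i$ in that cube. The variables $\xi_Q$, $\omega_Q$ and $A_B$ enter the exponent multiplied by $p_{1,Q}$, $p_{2,Q}$ and $p_{1,B}$. None of these has a constant term, so the terms of degree at most $R$ in $t$ involve only the moments prescribed in Step 3.

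Integrate the fine variables first. The coarse vector of $B$ then enters the exponent linearly, through
$$A_Bp_{1,B}+U_B\sum_{Q\subset B}p_{1,Q}^3+U_B'\sum_{Q\subset B}\pi_Q .$$
The Gaussian formula therefore gives $\mathcal M_1=\mathcal M_0e^{\mathcal E}$ through degree $R$, where
$$\mathcal E=\sum_r\Big[\nu_r\sum_QF_{4,Q}-2\nu_r\sum_it_i^4+\sum_B\theta_Bp_{1,B}\sum_{Q\subset B}F_{3,Q}+\frac{s_r^2}2\sum_B\sum_{Q\ne Q'\subset B}\pi_Q\pi_{Q'}\Big].$$
The inner sums run over the cubes of layer $r$. The terms with $Q=Q'$, which arise from both coarse families, have been cancelled by the term $-s_r^2\pi^2$.

Now apply (A.7). The terms $p_4$ cancel. The terms $2\theta_Bp_{1,B}p_{3,B}$ cancel between consecutive layers, because a cube of side $\bar h_r$ has $\theta_B=-\vartheta_r$ in layer $r$ and $\theta_B=\vartheta_r$ in layer $r+1$. We are left with
$$\mathcal E=\sum_r\Big[8\nu_r\sum_Qe_{4,Q}-\sum_Qe_{3,Q}\Big(8\nu_rp_{1,Q}+6\sum_{B\supset Q}\theta_Bp_{1,B}\Big)+\frac{s_r^2}2\sum_B\sum_{Q\ne Q'\subset B}\pi_Q\pi_{Q'}\Big]. \tag{A.8}$$

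Call the following tuples of distinct design points *bad*:

- four points in a cube of side $\bar h_r$, three of which share a cube of side $h_r$;
- four points in a cube of side $\bar h_r$ that form two pairs, each within a cube of side $h_r$;
- three points in a cube of side $h_{r_*+1}$.

If there is no bad tuple, then $\mathcal E=0$. Indeed, the first and last sums in (A.8) vanish. If $e_{3,Q}\ne0$, then $r\le r_*$, and the two coarse cubes containing $Q$ hold no points outside $Q$. The factor in parentheses then equals
$$\{8\nu_r+6(\vartheta_{r-1}-\vartheta_r)\}p_{1,Q}=0 .$$
By (A.6) and $n\bar h_{r_*+1}^q\asymp1$, the expected number of bad tuples in the whole sample is $o(n^{4\gamma})$.

In every configuration, the absolute coefficients of $\mathcal E$ sum to at most $Cn^{-2\gamma}k^6$, and those of $\mathcal M_0$ sum to at most $C^k$. Only the first $R$ powers of $\mathcal E$ contribute through degree $R$. Thus the absolute coefficients of $\mathcal M_1-\mathcal M_0$ through degree $R$ sum to at most $C^kn^{-2\gamma}1_{\rm bad}$, where $1_{\rm bad}$ indicates that the cube contains a bad tuple.

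**Step 5: The divergence.** Relative to $N(0,1)$, the law $N(a,1+\delta)$ has density $\sum_jw_j\mathrm{He}_j/j!$, where $\sum_jw_jt^j/j!=e^{at+\delta t^2/2}$. The mixture densities $g_0$ and $g_1$, relative to $N(0,1)^{\otimes k}$, are therefore obtained from $\mathcal M_0$ and $\mathcal M_1$ by replacing $t_i^j$ with $\mathrm{He}_j(y_i)$.

Put $\epsilon=n^{-\tau/q}$, so that $|m|\le\epsilon$ and $|\delta_i|\le\epsilon^2$. Evaluating $e^{t+t^2/2}$ at $t=\sqrt j$ shows that $|w_j|/j!\le(C\epsilon)^jj^{-j/2}$. Gaussian hypercontractivity gives $\|\mathrm{He}_j\|_{L^4}\le3^{j/2}\sqrt{j!}$ (Janson, 1997, Chapter 5). Hence $\|w_j\mathrm{He}_j/j!\|_{L^4}\le(C\epsilon)^j$.

The terms of total degree above $R$ in either mixture density consequently have $L^4$ norm at most $\sum_{|\mathbf j|>R}(C\epsilon)^{|\mathbf j|}\le2^k(2C\epsilon)^{R+1}$. Together with Step 4, this gives
$$\|g_1-g_0\|_{L^4}\le C^k\big(n^{-2\gamma}1_{\rm bad}+\epsilon^{R+1}\big).$$
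Also $g_0\ge\exp\{-C\epsilon\sum_i(1+y_i^2)\}$, so $\|1/g_0\|_{L^2}\le C^k$. By Cauchy–Schwarz, the conditional divergence is at most $C^k(n^{-4\gamma}1_{\rm bad}+\epsilon^{2R+2})$.

Average over the design using (A.5), and add over the $O(n)$ largest cubes. The total is at most
$$Cn^{-4\gamma}\,o(n^{4\gamma})+Cn\epsilon^{2R+2}\to0 .$$
Thus $\chi^2\to0$, which proves the theorem. ∎

### A.7 Proof of Corollary 1

If $q\le8\tau$, then $\gamma_0\le4\tau/(8\tau+q)\le\gamma_1\wedge\gamma_2$. Theorems 3.1 and 3.3 then give the exponent $\gamma_0$ for $\mathcal P_{LS}\subset\mathcal P_3\subset\mathcal P$.

If $q>8\tau$, the exponents follow from Theorems 3.1–3.3, and $\gamma_1<\gamma_2$. They therefore differ exactly when $\gamma_1<\gamma_0$, which is (3.1). The statements about $\mathcal P_4$ and the uniform design follow from Theorems 3.1 and 3.2. ∎

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

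Box, G. E. P. (1953). Non-normality and tests on variances. *Biometrika* 40.

Chown, J. and Müller, U. U. (2018). Detecting heteroscedasticity in non-parametric regression using weighted empirical processes. *J. R. Stat. Soc. B* 80.

Dette, H., Neumeyer, N. and Van Keilegom, I. (2007). A new test for the parametric form of the variance function in non-parametric regression. *J. R. Stat. Soc. B* 69.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Feng, Y. and Song, X. (2026). Robust tests for heteroskedasticity in nonparametric regression under covariate-dependent higher-order moments. arXiv:2611.15625.

Giné, E. and Nickl, R. (2016). *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

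Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* 24.

Koenker, R. (1981). A note on studentizing a test for heteroscedasticity. *J. Econometrics* 17.

Kotekal, S. and Kundu, S. (2025). Optimal heteroskedasticity testing in nonparametric regression. *Ann. Statist.* 53.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* 48.

Tchetgen, E., Li, L., Robins, J. and van der Vaart, A. (2008). Minimax estimation of the integral of a power of a density. *Statist. Probab. Lett.* 78.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* 36.
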